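# The best grouping of controls in a two-level decomposition–aggregation method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Litvinchev's two-level method groups $n$ controls into $I$ blocks. We ask how fast it becomes under the best grouping, which may depend on time. For nondegenerate linear–quadratic problems with $m$ binding resource constraints, its local convergence is governed by a condition number. Up to a factor determined by the individual subsystems, this number is $1/(1-D)$, where $D$ is the squared sine of an angle between two subspaces. As $m\to\infty$, the worst-case value of the smallest $D$ is shown to be $\omega(I/n,m/n)I^{-2/m}+o(1)$, with an explicit function $\omega$. It is assumed that $I=o(n)$ or $\log I=o(m)$, and that the spread $\Lambda$ of the optimal controls satisfies $\log\log\Lambda=o(m)$. In particular, for linear state costs and $I=o(n)$, the threshold for guaranteed local convergence of the full step is $I=2^{m/2+o(m)}$.

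*Keywords:* Large-scale optimal control; Iterative aggregation; Rate of convergence; Quantization; Spherical codes

## 1. Introduction

Iterative aggregation solves a large problem through a small one whose variables represent groups of the original variables [17, 11]. Litvinchev [10] developed such a scheme for constrained optimal control. The $n$ controls are divided into $I$ blocks. One level optimizes a single aggregated control per block, and the other corrects the weights inside the blocks by solving independent subproblems. The analysis in [10] takes the partition as given and provides no rate, so it does not distinguish one partition from another.

In this paper we ask what the best partition achieves, and how many blocks are needed for a prescribed rate. We consider linear–quadratic subsystems that share $m$ resources, near an optimum at which the controls and the resource prices are positive.

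Each partition has a *distortion* $D\in[0,1]$. For $D<1$, the method behaves locally as gradient ascent with a condition number between $1/(1-D)$ and $\chi/(1-D)$. The factor $\chi$ depends only on the individual subsystems, and equals one for linear state costs. Our main result is that, in the worst case, the best partition has

$$
D=\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^2 I^{-2/m}+o(1),\qquad p=\frac In,\quad q=\frac mn. \tag{1.1}
$$

Here $m<I<n$, $m\to\infty$, and either $I=o(n)$ or $\log I=o(m)$. The spread $\Lambda$ of the optimal controls, defined in Section 2, must satisfy $\log\log\Lambda=o(m)$.

Two further results describe what (1.1) leaves open. For $I\ge C(m\log\Lambda)^{1+\varepsilon}$, the worst-case value of $1/(1-D)$ has the order $1+\min\{n/I,\ m/\log I\}$. If $n$ is exponential in $m$ and $I/n$ tends to a number in $(1/2,1)$, then (1.1) can fail, and the answer is governed by the size of spherical codes. All statements about rates are local and concern the iteration of [10], without acceleration.

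For a given partition, local analyses are known for linear systems and Markov chains [12, 6] and for multigrid [13], and Section 3 follows their pattern. The closest results on choosing a partition concern the covariance lost under conditional expectation [4, 8]. They bound an absolute error. For an isotropic vector of length $\sqrt m$ they give $D=O(m/\sqrt{\log I})$, which says nothing until $\log I$ has the order $m^2$. The subset selection theorem of Xie and Xu [19] gives the first factor of (1.1) as an upper bound, but this factor tends to one when $I=o(n)$. The second factor is Shannon's distortion–rate function of a Gaussian source, and we use its derivation by spherical caps [14]. That theory controls an average over directions, whereas we must control all directions at once, for arbitrary data. We pass from the one to the other by Blackwell's approachability argument [3].

Section 2 defines the problem and the distortion. Section 3 relates the distortion to the rate. The best partition is studied in Section 4, and Section 5 contains examples.

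## 2. Problem formulation

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, $\langle\cdot,\cdot\rangle$ for the product in $L^2[0,T]$, and $\preceq$ for the order of quadratic forms. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\mathbf 1$ is the vector of ones. Consider the problem

$$
J(u)=\sum_{j=1}^n\Big[\Phi_j(x_j(T))+\int_0^T\big(f_j(x_j,t)+c_j(t)u_j-\tfrac12h_j(t)u_j^2\big)\,dt\Big]\to\max, \tag{2.1}
$$

$$
\dot x_j=A_j(t)x_j+b_j(t)u_j,\quad x_j(0)=x_{j0},\qquad G(t)u(t)\le r(t),\quad u(t)\ge0. \tag{2.2}
$$

The controls $u_j$ are scalar and $G(t)$ is an $m\times n$ matrix. The functions $\Phi_j,f_j$ are concave polynomials in $x_j$ of degree at most two. All coefficients are bounded and measurable.

After the states are eliminated, $J$ has the Hessian $-\mathcal H$, where $\mathcal H=H+\mathcal K$. Here $H=\operatorname{diag}(h_j(t))$, and $\mathcal K\succeq0$ is an integral operator with a bounded kernel. Let $\chi$ be the least number with $\mathcal H\preceq\chi H$. It is the largest of the corresponding numbers for the separate subsystems, and $\chi=1$ if $\Phi_j,f_j$ are linear.

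**Assumption 2.1.** There are bounded functions $u^*,\lambda^*$ with $Gu^*=r$ and $\nabla J(u^*)=G^T\lambda^*$. All $h_j,u_j^*,\lambda_k^*$ and the eigenvalues of $GG^T$ are bounded below by a positive constant.

Thus $u^*$ is the optimal control. Throughout, $2\le m<I<n$.

Let $\mathcal P$ be a partition of $\{1,\dots,n\}$ into $I$ nonempty blocks, and let $i(j)$ be the block of $j$. The partition may depend measurably on $t$. The disaggregation is $u_j=\alpha_jU^{i(j)}$, where the weights $\alpha_j(t)\ge0$ sum to one in each block. We write $u=\alpha U$ and treat $\alpha$ as an $n\times I$ matrix. If $\Gamma$ is the matrix of summation over the blocks, then $\Gamma\alpha=\mathrm{Id}$. The optimal weights are defined by $u^*=\alpha^*U^*$, where $U^*=\Gamma u^*$.

Given an $m$-dimensional subspace $V\subset\mathbb R^n$ and a positive vector $w$, let $W$ be spanned by the restrictions of $w$ to the blocks. Define the *distortion*

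$$
D(V,w,\mathcal P)=\max\{\operatorname{dist}^2(v,W):\ v\in V,\ |v|=1\}.
$$

For the control problem, $D(t)$ denotes this number for

$$
V(t)=\operatorname{range}(H^{-1/2}G^T),\qquad w(t)=H^{1/2}u^*.
$$

The *spread* of $w$ is $|w|/\min_jw_j$. It is at least $\sqrt n$. For $\Lambda\ge\sqrt n$ put

$$
D_\Lambda=\sup_{V,w}\ \min_{\mathcal P}D(V,w,\mathcal P),
$$

where $w$ has spread at most $\Lambda$. Let $D_+$ be the same supremum restricted to $w=\mathbf 1$ and $V\ni\mathbf 1$. Both numbers depend on $n,m,I$, and $D_+\le D_\Lambda$.

**Remark 2.2.** An approximation to $u^*$ suffices for choosing the partition. If each $w_j$ is multiplied by a factor in $[1-\eta,1+\eta]$, where $\eta<1$, then $\sqrt D$ increases by at most $\eta$. To see this, multiply the coordinates of the projection of $v$ onto $W$ by the same factors.

## 3. The algorithm and its local convergence

For (2.1), (2.2), the method of [10] with its subproblems (4.11) takes the following form.

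**(S1)** Find $\theta(\alpha)=\max\{J(\alpha U):G\alpha U\le r,\ U\ge0\}$, the solution $U$ and the resource multiplier $\lambda$.

**(S2)** Find the maximizer $\hat u$ of $J(u)-\langle\lambda,Gu\rangle$ over $u\ge0$. This problem splits into $n$ subproblems. Put $s_j=(\hat u-\alpha\Gamma\hat u)_j/U^{i(j)}$.

**(S3)** Put $\alpha^+=\alpha+\rho s$, where $\rho\in[0,1]$ is either fixed or chosen to maximize $\theta(\alpha^+)$.

The choice $\rho=1$ is called the *full step*. Introduce the operators

$$
S=G\mathcal H^{-1}G^T,\qquad \hat S=G\alpha^*(\alpha^{*T}\mathcal H\alpha^*)^{-1}\alpha^{*T}G^T,
$$

and let $\kappa$ be the least number with $S\preceq\kappa\hat S$, or $\infty$ if there is none. Put $\kappa_0=1/(1-\operatorname{ess\,sup}D(t))$. These two numbers describe the iteration near the optimum.

**Theorem 3.1.** *Under Assumption 2.1, $\kappa_0\le\kappa\le\chi\kappa_0$. If $\kappa_0<\infty$, the iteration is defined in an $L^\infty$-neighbourhood of $\alpha^*$ and has the following properties.*

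*(a) For fixed $\rho\in(0,1]$, the spectral radius of its derivative at $\alpha^*$ lies between $\rho\kappa-1$ and $\gamma=\max\{1-\rho,\rho\kappa-1\}$. It equals $\gamma$ if $n>I+m$. The iteration converges locally and linearly if $\rho\kappa<2$, and $\alpha^*$ is unstable if $\rho\kappa>2$.*

*(b) For the maximizing step,*

$$
\limsup_{\|\alpha-\alpha^*\|_\infty\to0}\frac{\theta(\alpha^*)-\theta(\alpha^+)}{\theta(\alpha^*)-\theta(\alpha)}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,
$$

*with equality if $n>I+m$.*

**Proof.** Call an operator *regular* if it has the form $F+R$, where $F$ is multiplication by a bounded matrix function, and $R$ is compact in $L^2$ and bounded from $L^2$ to $L^\infty$. Sums and products of regular operators are regular. If $F$ and $F+R$ are invertible in $L^2$, then

$$
(F+R)^{-1}=F^{-1}-F^{-1}R(F+R)^{-1}
$$

is regular too. The multiplication parts of all operators below are therefore obtained by replacing $\mathcal H$ with $H$. We mark them by the subscript $0$.

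For $v=H^{-1/2}G^T\xi$ we have $(\xi,S_0\xi)=|v|^2$, while $(\xi,\hat S_0\xi)$ is the squared length of the projection of $v$ onto $W$. Hence $\kappa_0$ is the least number with $S_0\preceq\kappa_0\hat S_0$. Since $S\preceq S_0$ and $\hat S_0\preceq\chi\hat S$, we get $\kappa\le\chi\kappa_0$.

Next test $S\preceq\kappa\hat S$ on $\varphi_k\xi$, where $\xi\in L^2$ and $\varphi_k$ are the Rademacher functions on $[0,T]$. The compact parts vanish in the limit, so $S_0\preceq\kappa\hat S_0$. Thus $\kappa_0\le\kappa$. From now on $\kappa_0<\infty$, so $\hat S$ and $\hat S_0$ are coercive.

We use the coordinate $e=\alpha U^*-u^*\in\ker\Gamma$ in place of $\alpha$. Put $\delta U=U-U^*$, $\delta\lambda=\lambda-\lambda^*$ and $\delta u=\alpha U-u^*=e+\alpha\,\delta U$. With all resource constraints binding, the optimality conditions in (S1) are

$$
\alpha^T(\mathcal H\,\delta u+G^T\delta\lambda)=0,\qquad G\,\delta u=0. \tag{3.1}
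$$

At $\alpha^*$, the operator of this linear system for $(\delta U,\delta\lambda)$ has a regular inverse. By the Neumann series, for small $\|e\|_\infty$ the solution is linear in $e$ up to an error $O(\|e\|_\infty\|e\|_k)$ in $L^k$, for $k=2,\infty$. The functions $U,\lambda$ remain positive, so they do solve (S1).

Likewise $\hat u=u^*+\delta\hat u$ is positive, where $\delta\hat u=-\mathcal H^{-1}G^T\delta\lambda$. Step (S3) becomes

$$
e^+=e+\rho\,(U^*/U)(\delta\hat u-e-\alpha\Gamma\delta\hat u), \tag{3.2}
$$

where the quotient is taken blockwise.

Give the control space the product $\langle\cdot,\mathcal H\cdot\rangle$. Let $\Pi$ be the orthogonal projection onto $\mathcal W=\operatorname{range}\alpha^*$, and put $Q=\mathrm{Id}-\Pi$. The adjoint of $G$ is $G^\dagger=\mathcal H^{-1}G^T$, so $S=GG^\dagger$ and $\hat S=G\Pi G^\dagger$. The map $e\mapsto z=Qe$ is an isomorphism of $\ker\Gamma$ onto $\mathcal W^\perp$, with inverse $\mathcal N=\mathrm{Id}-\alpha^*\Gamma$.

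To first order, (3.1) gives $\delta u=z-\Pi G^\dagger\delta\lambda$ and $\delta\lambda=\hat S^{-1}Gz$. Thus the linear part of (3.2) is

$$
\mathcal T=\mathcal N(\mathrm{Id}-\rho\mathcal M)Q,\qquad \mathcal M=\mathrm{Id}+QG^\dagger\hat S^{-1}GQ,
$$

and the error has the same order as above.

Write $\mathcal M=\mathrm{Id}+B^\dagger B$ with $B=\hat S^{-1/2}GQ$. Since $BB^\dagger=\hat S^{-1/2}S\hat S^{-1/2}-\mathrm{Id}$, the spectrum of $\mathcal M$ on $\mathcal W^\perp$ lies in $[1,\kappa]$ and contains $\kappa$. If $n>I+m$, choose a measurable unit vector $y(t)$ with $\alpha^{*T}Hy=0$ and $Gy=0$. Then $\Pi(\varphi_ky)\to0$ by compactness, and so $BQ(\varphi_ky)\to0$. In this case the spectrum also contains $1$.

Since $\mathcal T^k=\mathcal N(\mathrm{Id}-\rho\mathcal M)^kQ$, the claims about the spectral radius hold in $L^2$. The same formula at each $t$ gives $\|\mathcal T_0(t)^k\|\le C\gamma^k$. If $|\zeta|>\gamma$ and $f\in L^\infty$, the $L^2$-solution of $(\zeta-\mathcal T)e=f$ satisfies

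$$
e=(\zeta-\mathcal T_0)^{-1}\big(f+(\mathcal T-\mathcal T_0)e\big)\in L^\infty.
$$

Hence the radius in $L^\infty$ is at most $\gamma$. It is at least the radius in $L^2$, by the spectral theorem for $\mathcal M$ and the density of bounded functions. A fixed point of a map with a quadratic remainder attracts linearly if this radius is below one, and is unstable if it exceeds one [7, Section 5.1]. This proves (a).

Since $G\,\delta u=0$, we have

$$
\theta(\alpha^*)-\theta(\alpha)=\tfrac12\langle\delta u,\mathcal H\delta u\rangle=\tfrac12\langle z,\mathcal H\mathcal Mz\rangle+O(\|e\|_\infty\|e\|_2^2).
$$

The same expansion holds for $\alpha^+$, uniformly in $\rho\in[0,1]$, with $(\mathrm{Id}-\rho\mathcal M)z$ in place of $z$. Its main term is minimized at some $\rho\in[1/\kappa,1]$. Part (b) now follows from the Kantorovich inequality, which is sharp when $1$ and $\kappa$ belong to the spectrum. $\square$

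The choice of a partition is thereby reduced to a finite-dimensional question.

**Corollary 3.2.** *(a) If Assumption 2.1 holds and $w(t)$ has spread at most $\Lambda$, some partition $\mathcal P(t)$ has $\kappa\le\chi/(1-D_\Lambda)$. It can be taken constant if $V(t)$ and $w(t)$ are constant.*

*(b) For any dynamics and state costs, there is a problem satisfying Assumption 2.1, with $w=\mathbf 1$ and a constant positive matrix $G$, in which every partition $\mathcal P(t)$ has $\kappa\ge1/(1-D_+)$.*

**Proof.** For (a), take the best of the finitely many partitions at each $t$. For (b), take a subspace $V\ni\mathbf 1$ attaining $D_+$, which exists by compactness. It has a basis of positive vectors close to $\mathbf 1$. Use them as the rows of $G$. Put $h_j=1$ and $r=G\mathbf 1$, and choose $c_j(t)$ so that $\nabla J(\mathbf 1)=G^T\mathbf 1$. $\square$

## 4. The best partition for particular ranges of the dimensions

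Take an $n\times m$ matrix whose columns are an orthonormal basis of $V$. Its rows $v_j\in\mathbb R^m$ satisfy $\sum_jv_jv_j^T=\mathrm{Id}$. For a partition $\mathcal P$ of a set $\mathcal J$ of indices, with one vector $y_i\in\mathbb R^m$ per block, consider the *residual*

$$
\sum_{j\in\mathcal J}(v_j-w_jy_{i(j)})(v_j-w_jy_{i(j)})^T. \tag{4.1}
$$

It is smallest in the order $\preceq$ when $y_i=\sum w_jv_j/\sum w_j^2$, the sums being taken over block $i$. Denote this smallest residual by $R(\mathcal P)$. Then $0\preceq R(\mathcal P)\preceq\sum_{\mathcal J}v_jv_j^T$, and a block with one element contributes nothing. If $\mathcal J$ contains all indices, $D=\|R(\mathcal P)\|$. Refinement does not increase $D$, so it suffices to construct partitions with at most $I$ blocks.

In this section $Q$ is the Euclidean projection onto $W^\perp$. Every nonzero matrix $Z$ with columns in $V$ gives the lower bound

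$$
D\ge\|QZ\|_F^2/\|Z\|_F^2. \tag{4.2}
$$

Put $p=I/n$, $q=m/n$ and $\omega(p,q)=\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^2$. For $p\ge q$,

$$
1-\omega(p,q)=\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2\ge(\sqrt p-\sqrt q)^2.
$$

**Lemma 4.1** (Xie and Xu [19, Corollary 1.4]). *If $\sum_{j=1}^nv_jv_j^T=\mathrm{Id}$ in $\mathbb R^m$ and $m\le k<n$, then some $k$ of the terms have a sum $\succeq\big(1-\omega((k+1)/n,m/n)\big)\mathrm{Id}$.*

Make $k=I-1$ such indices into singletons, and put the others into one block with $y_i=0$. This gives

$$
D_\Lambda\le\omega(p,q). \tag{4.3}
$$

To do better, we first show that it suffices to control traces. Here $X_+$ denotes the positive part of a symmetric matrix $X$.

**Lemma 4.2.** *Fix $w$ and numbers $d,\beta\ge0$, $\nu\ge1$. Suppose that for every index set $\mathcal J$ and all vectors $a_j\in\mathbb R^m$, $j\in\mathcal J$, there are a partition of $\mathcal J$ into at most $\beta|\mathcal J|+\nu$ blocks and vectors $y_i$ such that*

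$$
\sum_{\mathcal J}|a_j-w_jy_{i(j)}|^2\le d\sum_{\mathcal J}|a_j|^2. \tag{4.4}
$$

*Then for every $V$ and $\delta\in(0,1)$, some partition into at most $\beta n+4m^2\delta^{-2}\nu$ blocks has $D\le d+\delta$.*

**Proof.** We may assume $d\le1$. The indices with $|v_j|^2>\delta^2/m$ become singletons, and there are at most $m^2/\delta^2$ of them. Pack the others greedily into sets $\mathcal J_1,\dots,\mathcal J_L$ so that $F_l=\sum_{\mathcal J_l}v_jv_j^T$ has trace at most $\delta^2/m$. Any two consecutive sets together exceed this bound, so $L\le2m^2/\delta^2+1$.

We choose partitions $\mathcal P_l$ of the sets $\mathcal J_l$ in turn. Write $X_l=R(\mathcal P_l)-dF_l$ and $\Omega_l=(X_1+\dots+X_l)_+$, with $\Omega_0=0$. Choose $\mathcal P_l$ by applying (4.4) to $a_j=\Omega_{l-1}^{1/2}v_j$. The least-squares vectors $y_i$ transform linearly with the data, so $\operatorname{tr}(\Omega_{l-1}X_l)\le0$. Also $\|X_l\|_F\le\operatorname{tr}F_l$, since $0\preceq R(\mathcal P_l)\preceq F_l$.

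The number $\|X_+\|_F$ is the distance from $X$ to the negative semidefinite cone. Therefore

$$
\|\Omega_l\|_F^2\le\|\Omega_{l-1}+X_l\|_F^2\le\|\Omega_{l-1}\|_F^2+(\operatorname{tr}F_l)^2.
$$

Summation gives $\|\Omega_L\|_F^2\le(\delta^2/m)\,m=\delta^2$. Hence $\sum_lR(\mathcal P_l)\preceq d\sum_lF_l+\Omega_L\preceq(d+\delta)\mathrm{Id}$. $\square$

Condition (4.4) can be met by covering the sphere or by merging close pairs. Let $N(m,c)$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise products at most $c$.

**Lemma 4.3.** *Let $w$ have spread at most $\Lambda$, let $0<\delta<1/2$, and put $K=1+\delta^{-1}\log(\Lambda/\sqrt\delta)$. The hypothesis of Lemma 4.2 holds in the following cases:*

*(a) $d=d_0+3\delta$, $\beta=0$ and $\nu=1+KM$, where $0<d_0<1$ and $M=\lceil2m\,d_0^{-m/2}\log(1/\delta)\rceil$;*

*(b) $d=(1-\beta)(1-c)+4\delta$ and $\nu=KN(m,c)+2$, where $1/2\le\beta<1$ and $0<c<1$.*

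**Proof.** Normalize $|w|=1$ and $\sum_{\mathcal J}|a_j|^2=1$, and call $|a_j|^2$ the mass of $j$. Then $|a_j|/w_j\le\Lambda$. Call $j$ small if $|a_j|/w_j\le\sqrt\delta$. The small indices have total mass at most $\delta$.

For any other $j$, let $r_j$ be the largest of the numbers $\sqrt\delta(1-\delta)^{-k}$, $k=0,1,\dots$, that does not exceed $|a_j|/w_j$. There are at most $K$ values of $r_j$. Put $\xi_j=a_j/|a_j|$ and $\sigma_j=w_jr_j/|a_j|\in(1-\delta,1]$.

(a) Let $\tau=\sqrt{1-d_0}$. The cap $\{z:(z,\xi_j)\ge\tau\}$ of the unit sphere projects onto an $(m-1)$-ball of radius $\sqrt{d_0}$. The area of the sphere is at most $2m$ times the volume of the unit $(m-1)$-ball. So the cap has relative measure at least $d_0^{m/2}/(2m)$.

It follows that $M$ independent uniform points all miss the cap with probability at most $\delta$. Choose the points so that the indices whose caps are missed have mass at most $\delta$. Put these indices and the small ones into one block with $y=0$. To each remaining $j$ assign $y=\tau r_jz$, where $z$ is a chosen point in its cap. Indices with the same $y$ form a block. For these indices,

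$$
\frac{|a_j-w_jy|^2}{|a_j|^2}\le1-2\tau^2\sigma_j+\tau^2\sigma_j^2=d_0+\tau^2(1-\sigma_j)^2\le d_0+\delta.
$$

The total error is at most $d_0+3\delta$.

(b) As long as possible, form disjoint pairs $j,k$ with $r_j=r_k$ and $(\xi_j,\xi_k)>c$. At most $KN(m,c)$ indices that are not small stay unpaired. For such a pair take $y=r_j(\xi_j+\xi_k)/2$. Then

$$
\frac{|a_j-w_jy|^2}{|a_j|^2}\le\Big(\frac{|\xi_j-\xi_k|}2+\delta\Big)^2\le\frac{1-c}2+3\delta,
$$

and the same holds for $k$. Pair the small indices arbitrarily, with $y=0$.

We obtain $P\ge(|\mathcal J|-KN(m,c)-1)/2$ pairs. Keep the $\lfloor2(1-\beta)P\rfloor$ pairs of least mass as blocks, and make all other indices singletons. The kept pairs have mass at most $2(1-\beta)$. The error is therefore at most $(1-\beta)(1-c)+4\delta$, and there are at most $\beta|\mathcal J|+KN(m,c)+2$ blocks. $\square$

For lower bounds we use a random subspace. Let $Z$ have $m-1$ independent standard Gaussian columns in $\mathbf 1^\perp$. Let $V$ be spanned by $\mathbf 1$ and these columns, and put $w=\mathbf 1$. Write

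$$
\mathrm{KL}(a,x)=a\log\frac ax+(1-a)\log\frac{1-a}{1-x}.
$$

**Lemma 4.4.** *Let $a=(n-I)/(n-1)$, and define $d\in(0,a)$ by*

$$
\mathrm{KL}(a,d)=\frac{2n\log I}{(n-1)(m-1)}. \tag{4.5}
$$

*With probability at least $1-1/I!$, every partition has $D>d$. In particular, $D_+\ge d$.*

**Proof.** If $g_1,g_2$ are independent gamma variables with shapes $aL$ and $(1-a)L$, then

$$
\mathbb P\{g_1/(g_1+g_2)\le x\}\le e^{-L\,\mathrm{KL}(a,x)},\qquad 0<x<a. \tag{4.6}
$$

Indeed, this probability is at most $\mathbb E\exp\big(-\tau((1-x)g_1-xg_2)\big)$, which equals the right-hand side for $\tau=(a-x)/(x(1-x))$.

For a fixed partition, $W^\perp$ is a subspace of $\mathbf 1^\perp$ of dimension $n-I$. The ratio in (4.2) therefore has the distribution in (4.6), with $L=(n-1)(m-1)/2$. It is at most $d$ with probability at most $I^{-n}$. There are at most $I^n/I!$ partitions. $\square$

We can now prove the main result.

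**Theorem 4.5.** *Let $m\to\infty$, $\log\log\Lambda=o(m)$ and $\min\{I/n,\ m^{-1}\log I\}\to0$. Then both $D_+$ and $D_\Lambda$ are equal to*

$$
\omega(I/n,m/n)\,I^{-2/m}+o(1).
$$

**Proof.** Passing to subsequences, assume $p\to p_0$, $q\to q_0$ and $m^{-1}\log I\to R\in[0,\infty]$. Either $R=0$ or $p_0=0$. Put $\omega_0=\omega(p_0,q_0)$. We must show that both numbers tend to $\omega_0e^{-2R}$.

If $R=0$, the upper bound is (4.3). If $R>0$, then $p_0=q_0=0$ and $\omega_0=1$. Fix $d_0\in(e^{-2R},1)$ and a small $\delta$. Lemmas 4.2 and 4.3(a) give distortion at most $d_0+4\delta$ with $d_0^{-m/2}e^{o(m)}$ blocks. For large $m$ this number is less than $I$, which proves the upper bound.

For the lower bound we distinguish three cases.

*Case 1: $q_0=0$.* Here $\omega_0=1-p_0$. In Lemma 4.4 we have $a\to1-p_0$ and $\mathrm{KL}(a,d)\to2R$. If $R=0$, Pinsker's inequality $\mathrm{KL}(a,d)\ge2(a-d)^2$ gives $d\to1-p_0$. If $R>0$, then $a\to1$ and $\mathrm{KL}(a,d)\ge a\log(1/d)-o(1)$. Hence $\liminf d\ge e^{-2R}$.

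In the other two cases $q_0>0$, so $n=O(m)$ and $R=0$. We use the same random subspace $V$.

*Case 2: $q_0>0$, $p_0=1$.* Here $\omega_0=q_0$. Some block contains two indices $j,k$. Hence $W^\perp$ contains the unit vector with entries $\pm1/\sqrt2$ in these two positions. The squared length of its projection onto $V$ is a lower bound for $D$.

For fixed $j,k$, this squared length has the distribution in (4.6), with $a=(m-1)/(n-1)$ and $L=(n-1)/2$. It is below $a-\varepsilon$ with probability at most $e^{-(n-1)\varepsilon^2}$. A union bound over the pairs gives $\liminf D_+\ge q_0$.

*Case 3: $0<q_0\le p_0<1$.* Work in $\mathbf 1^\perp$ and fix a partition. The projection onto $V\cap\mathbf 1^\perp$ is distributed as $OEO^T$, where $E$ is a fixed projection of rank $m-1$ and $O$ is uniform in $SO(n-1)$. The distortion is the largest eigenvalue of $QOEO^TQ$.

The mean spectral distribution of this matrix converges to Wachter's law [18]; see [5, Section 3.2] for its explicit form. This law has a positive density on an open interval with right endpoint $\omega_0$. For fixed $\varepsilon>0$, the function

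$$
F(O)=\operatorname{tr}\big(QOEO^TQ-(\omega_0-\varepsilon)\mathrm{Id}\big)_+
$$

therefore satisfies $\mathbb EF\ge c_1n$ for large $n$, with some $c_1>0$. By the Hoffman–Wielandt inequality, it is $2\sqrt n$-Lipschitz in the Frobenius norm.

An $L$-Lipschitz function on $SO(n-1)$ deviates from its mean by $x$ or more with probability at most $2e^{-c_2nx^2/L^2}$, where $c_2>0$ is absolute [2, Section 4.4]. Thus $\mathbb P\{F=0\}\le2e^{-c_3n^2}$, with $c_3>0$ independent of the partition. There are at most $n^n$ partitions. So for large $n$, some $V$ has $D>\omega_0-\varepsilon$ for all of them. $\square$

Suppose that $\chi=1$ and $\log\log\Lambda=o(m)$. By Theorem 3.1, the full step converges locally if $\operatorname{ess\,sup}D(t)<1/2$, and is unstable if this number lies in $(1/2,1)$. Corollary 3.2 and Theorem 4.5 then give two regimes.

If $I=o(n)$, the best partition and the best fixed step have the worst-case convergence factor

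$$
\frac1{2I^{2/m}-1}+o(1).
$$

The full step can always be made locally convergent with $I\ge2^{(1/2+\varepsilon)m}$ blocks. For $I\le2^{(1/2-\varepsilon)m}$, there are problems in which every partition has $\kappa>2$.

If $\log n=o(m)$, no method of grouping is asymptotically better in the worst case than $I-1$ well-chosen singletons and one large block. For $q<1/2$, the threshold for the full step is $p=\frac12+\sqrt{q(1-q)}$. More than half of the dimension must then be retained.

When both $I=o(n)$ and $\log I=o(m)$, Theorem 4.5 says only that the distortion tends to one. The next theorem estimates its distance from one. The construction uses unbiased random rounding, as in gradient compression [1].

**Theorem 4.6.** *For all $2\le m<I<n$,*

$$
1-D_+\le\frac{2I}n+\frac{16\log I}m.
$$

*There are absolute constants $C,c>0$ such that, if $I\ge Cm\log\Lambda$, then*

$$
1-D_\Lambda\ge c\min\Big\{1,\ \frac In+\frac1m\log\frac I{m\log\Lambda}\Big\}.
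$$

**Proof.** In Lemma 4.4 put $x=1-d$ and $x_0=1-a\le I/n$. Then

$$
\frac{8\log I}m\ge\mathrm{KL}(a,d)=\int_{x_0}^x\frac{y-x_0}{y(1-y)}\,dy\ge\frac{(x-x_0)^2}{2x}\ge\frac x2-x_0.
$$

This proves the first inequality.

For $I\ge4m$, (4.3) gives $1-D_\Lambda\ge I/(4n)$. It therefore suffices to prove the following: for each integer $b\in[1,m]$, some partition into $O(16^bm\log\Lambda)$ blocks has $1-D\ge b/(48m)$. The theorem follows on taking the largest admissible $b$.

Normalize $|w|^2=1/m$ and put

$$
\mu=\lceil m/b\rceil,\qquad \tau=\frac1{12\mu},\qquad \eta=\frac1{1000\mu\log2m},\qquad \ell_j^2=|v_j|^2+mw_j^2.
$$

Call $j$ light if $\ell_j^2\le\eta$, and heavy otherwise. Let $F_1$ and $F_2$ be the sums of $v_jv_j^T$ over the light and the heavy indices, so that $F_1+F_2=\mathrm{Id}$.

Divide the $m$ coordinates into $\mu$ groups of size at most $b$. Let $v_{jg}$ be the part of $v_j$ in group $g$. Put $\sigma_{jg}=2^kw_j$, where $k\ge0$ is the least integer with $|v_{jg}|\le2^kw_j$. Then $k\le\lceil\log_2(\Lambda\sqrt m)\rceil$ and $\sigma_{jg}^2\le w_j^2+4|v_{jg}|^2$. Consequently,

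$$
\sum_g\sigma_{jg}^2\le4\ell_j^2,\qquad \sum_j\sigma_{jg}^2\le5b.
$$

For each light $j$, independently, choose $g$ uniformly. Round the coordinates of $\sqrt b\,v_{jg}/\sigma_{jg}$ to neighbouring integers, independently and without bias. The resulting vector $\zeta$ is supported in $g$ and has $|\zeta|\le2\sqrt b$. Its $\ell^1$-norm is thus at most $2b$, so for each $g$ it has at most $2^b\binom{3b}b\le16^b$ possible values.

Put $Y_j=\mu\sigma_{jg}\zeta/\sqrt b$. The vector $Y_j/w_j$ depends only on the label $(g,k,\zeta)$, and there are $O(16^bm\log\Lambda)$ labels. Writing $\mathrm{Id}_g$ for the projection onto group $g$, we have

$$
\mathbb EY_j=v_j,\qquad \mathbb EY_jY_j^T\preceq\mu\sum_g\Big(v_{jg}v_{jg}^T+\frac{\sigma_{jg}^2}{4b}\mathrm{Id}_g\Big).
$$

Hence, with sums over the light indices,

$$
\sum_j\mathbb EY_jY_j^T\preceq3\mu\,\mathrm{Id},\qquad \mathbb E|Y_j|^2\le2\mu\eta,\qquad |Y_j|\le4\mu\ell_j.
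$$

Let $X_j=v_jY_j^T+Y_jv_j^T-\tau Y_jY_j^T$. Then $\|X_j\|\le10\mu\eta$ and $X_j^2\preceq3(|Y_j|^2v_jv_j^T+2\eta Y_jY_j^T)$. It follows that

$$
\sum_j\mathbb EX_j\succeq2F_1-\tfrac14\mathrm{Id},\qquad \sum_j\mathbb EX_j^2\preceq24\mu\eta\,\mathrm{Id}.
$$

We apply the matrix Bernstein inequality [16]. It concerns independent centred symmetric $m\times m$ matrices of norm at most $L$, whose second moments sum to at most $\sigma^2\mathrm{Id}$. Their sum has an eigenvalue $\le-x$ with probability at most $m\exp(-x^2/(2\sigma^2+2Lx/3))$. For $L=20\mu\eta$, $\sigma^2=24\mu\eta$ and $x=1/4$, this is less than one.

Fix an outcome with $\sum_jX_j\succeq2F_1-\frac12\mathrm{Id}$. Group the light indices by their labels and take $y_{i(j)}=\tau Y_j/w_j$. Their residual (4.1) is

$$
F_1-\tau\sum_jX_j\preceq F_1-\tau\big(2F_1-\tfrac12\mathrm{Id}\big).
$$

There are $n'\le(m+1)/\eta$ heavy indices. Put $k'=\lceil4(m+1)\tau/\eta\rceil$, so that $4m\le k'=O(m\log2m)$. If $n'\le k'$, make them all singletons. Otherwise apply Lemma 4.1 in the range of $F_2$, after normalizing by $F_2^{-1/2}$. It gives $k'$ terms whose sum is $\succeq(k'/4n')F_2\succeq\tau F_2$. Make these indices singletons and put the other heavy indices into one block. In both cases the heavy residual is at most $(1-\tau)F_2$.

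The total residual is at most $(1-\tau/2)\mathrm{Id}$, and $\tau/2\ge b/(48m)$. Since $\Lambda\ge\sqrt n$, the number of blocks is $O(16^bm\log\Lambda)$. $\square$

Thus $O(m\log\Lambda)$ aggregated controls always permit $\kappa=O(\chi m)$. For $I\ge C(m\log\Lambda)^{1+\varepsilon}$, the two bounds agree up to a factor depending on $\varepsilon$, and

$$
\frac1{1-D_\Lambda}\asymp\frac1{1-D_+}\asymp1+\min\Big\{\frac nI,\ \frac m{\log I}\Big\}.
$$

Theorem 4.5 excludes the situation in which $n$ is exponential in $m$ and $I$ is proportional to $n$. There the question becomes one of packing.

**Theorem 4.7.** *Fix $c\in(0,1)$ and $\varepsilon>0$. Let $m\to\infty$, $\log\log\Lambda=o(m)$ and $I/n\to p_0\in(1/2,1)$.*

*(a) If $n\le N(m,c)$, then $D_\Lambda\ge(1-p_0)(1-c)-o(1)$.*

*(b) If $n\ge e^{\varepsilon m}N(m,c)$, then $D_\Lambda\le(1-p_0)(1-c)+o(1)$.*

**Proof.** (a) Let the rows $\xi_j$ of $Z$ be $n$ unit vectors with pairwise products at most $c$. Take $w=\mathbf 1$ and any $V$ containing the columns of $Z$. A block of size $k$ contributes

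$$
\frac1k\sum_{j<j'}|\xi_j-\xi_{j'}|^2\ge(k-1)(1-c)
$$

to $\|QZ\|_F^2$. By (4.2), $D\ge(n-I)(1-c)/n$.

(b) Fix $\beta\in(1/2,p_0)$ and a small $\delta$. Lemmas 4.2 and 4.3(b) give distortion at most $(1-\beta)(1-c)+5\delta$ with $\beta n+o(n)$ blocks. This number is less than $I$ for large $m$. Let $\beta\to p_0$ and $\delta\to0$. $\square$

It follows that the restriction on $I$ in Theorem 4.5 cannot be omitted. By [9], $N(m,1/2)\le2^{(0.401+o(1))m}$. Take $n=\lceil2^{0.45m}\rceil$, $\Lambda=\sqrt n$ and $p_0=3/4$. Theorem 4.7 gives $D_\Lambda\le0.125+o(1)$, while (1.1) would give $2^{-0.9}/4>0.133$.

To our knowledge, the exponential growth rate of $N(m,c)$ is unknown; see [15] for the linear programming bounds. We have not determined $D_\Lambda$ when $n$ is exponential in $m$ and $0<p_0\le1/2$.

## 5. Examples

**5.1.** Consider identical subsystems $\dot x_j=-x_j+u_j$ with $h_j=1$, $f_j=-x_j^2/2$ and $\Phi_j=0$. Let the two resource constraints be

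$$
\sum_ju_j\le n,\qquad \sum_jj\,u_j\le\frac{n(n+1)}2.
$$

Choose $c_j(t)$ so that $u^*=\mathbf 1$ and $\lambda^*=(1,1)$. The operator $\mathcal H$ acts in the same way on every coordinate. For a constant partition, $S$ and $\hat S$ are then the tensor products of $S_0$ and $\hat S_0$ with one and the same positive operator. Hence $\kappa=\kappa_0$, although $\chi>1$.

Here $D$ is the share of the variance of $j$ that lies within the blocks. Let $I$ divide $n$. Equal blocks of consecutive indices give

$$
D=\frac{(n/I)^2-1}{n^2-1},\qquad \kappa-1<\frac1{I^2-1}.
$$

The residue classes modulo $I$ give $\kappa=(n^2-1)/(I^2-1)$. For $n=1000$ and $I=10$, the full step has a convergence factor below $0.011$ with the first partition. With the second, $\kappa=10101$, and every fixed step larger than $0.0002$ is unstable.

**5.2.** Let $n=10^6$ and $m=201$. Take $\mathbf 1$ as the first row of $G$, and let the other rows be $\mathbf 1$ plus small multiples of independent standard Gaussian vectors. Complete the problem as in Corollary 3.2(b). Then $V$ is the random subspace of Lemma 4.4, and the following bounds hold with probability at least $1-1/I!$.

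For $I=10^3$, equation (4.5) gives $d>0.928$, so every partition has $\kappa>13.8$. For $I=10^5$ it gives $d>0.7$, so every partition has $\kappa>10/3$. Even with a hundred thousand aggregated controls, every grouping is either degenerate ($\kappa=\infty$) or makes the full step unstable.

**5.3.** Some restriction on the spread is necessary. Let $w_j=\tau^j$, and let $V$ be given by a tight frame with $|v_j|^2=m/n$ for all $j$. As $\tau\to\infty$, the space $W$ of each partition tends to a coordinate subspace of dimension $I$. By (4.2), every partition has $D\ge1-I/n$ in the limit. Without a bound on $\Lambda$, the gain $I^{-2/m}$ in (1.1) is therefore lost.
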